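\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Peak Gain of the PI Consensus Error Transformation under Switching Topologies with a Common Left Eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PI consensus error transformation of Psillakis turns consensus on a fixed strongly connected graph into $N$ decoupled regulation problems. This note determines how far the reduction extends to switching graphs and how much it can amplify the regulation errors. Under arbitrary switching among the Laplacians with a given left null vector $0<\omega_1\le\dots\le\omega_N$, the worst-case peak gain from the PI errors to the positions is exactly
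\[
\prod_{k=1}^N\Big(1+\frac{\omega_k}{\omega_1+\dots+\omega_k}\Big)-1 .
\]
This equals $N$ for balanced graphs, and its supremum over $\omega$ is $2^N-1$. On a chain the supremum is $N^2-N+1$. On a tree with three legs, link outages can cause exponential growth in $N$ even with all link weights in $[1,1+\varepsilon]$. As a consequence of the formula, the original Nussbaum controller achieves consensus under such switching if the weights are bounded and the persistent links form a connected graph. The common eigenvector cannot be dropped. For any two strongly connected graphs without one, and any dwell time, some initial condition and switching signal make single integrators under this controller drift to infinity while all PI errors tend to zero.
\end{abstract}

\section{Introduction}

Agreement through local interaction is a basic task in cooperative control, and in most applications the interaction links come and go. The behavior of the linear consensus protocol on time-varying graphs is well understood for balanced \cite{OM}, uniformly connected \cite{Moreau} and cut-balanced \cite{HT} topologies.

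The task is harder when the agents do not know the signs of their input gains. Designs based on the gains of Nussbaum \cite{Nussbaum} were given in \cite{Chen} for identical signs and in \cite{PengYe} for single integrators. Psillakis \cite{P} treated nonlinear agents with arbitrary signs by means of the PI consensus errors $z_i$. His key lemma states that, on a fixed strongly connected graph, bounded and vanishing $z_i$ force the positions $x_i$ to converge to a common, explicitly known point. Each agent then only has to regulate its own $z_i$.

Switching topologies with unknown control directions were later addressed with nonlinear PI laws \cite{WPS1}, and with Nussbaum-type algorithms for reciprocal \cite{WPS2} and cut-balanced \cite{Wang} interactions. Our question is therefore not whether consensus is possible under switching. We ask for the limits of the transformation itself: for which switching topologies does it remain valid, and how large can $x$ be when $z$ is small?

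The map from $z$ to $x$ is the basic dynamic average consensus filter, whose usual estimates involve a spectral gap \cite{Kia}. Bounded measurement errors on switching networks were studied in \cite{Bauso}. For additive disturbances, uniform joint connectivity is necessary and sufficient for robust consensus, with a gain bound that depends on the weights and on the connectivity window \cite{SJ}. Two other lines of work are the closest to ours. For finite sets of matrices, convergence of all products is equivalent to bounded variation of all paths \cite{VEB}, and Vladimirov \cite{Vlad} relates this to a transversality condition and to systems driven by the increments of a bounded signal. This is a qualitative counterpart of our common eigenvector condition, with constants that depend on the set. Also, the greedy carpool rule has worst-case unfairness linear in $N$ \cite{Ajtai,Copper}. That is a discrete relative of our balanced case, and the idea of bounding all subset sums at once comes from there. Related partial sums are used in \cite{HT}.

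In this paper the worst-case gain is computed exactly for every common left eigenvector $\omega$. The upper bound rests on an explicit invariant polytope and needs no connectivity, dwell time or uniform bound on the weights. The matching example uses a single sinusoid and lets the agent with the smallest $\omega_i$ shuttle among the others. We then show that both limits are felt by the actual controller of \cite{P}. For suitable parameters its closed loop comes arbitrarily close to the gain, and it can be made unbounded by switching between any two strongly connected graphs with different eigenvectors.

Section \ref{s2} collects the preliminaries and states the problem. The gain is computed in Section \ref{s3}, and the closed loop is studied in Section \ref{s4}. Section \ref{s5} works out examples and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

\subsection{Graph Theory}

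There are $N\ge2$ agents. A \emph{topology} is a collection of measurable, locally bounded weights $a_{ij}(t)\ge0$, $i\ne j$. Its Laplacian is given by $(L(t)x)_i=\sum_j a_{ij}(t)(x_i-x_j)$. For a vector $\omega$ with positive entries summing to one, $\mathcal L(\omega)$ denotes the set of Laplacians with $\omega^TL=0$. Its members need not be connected. A strongly connected graph belongs to exactly one such set, and we call the corresponding $\omega$ its \emph{left eigenvector}. The balanced graphs, which include the undirected ones, form $\mathcal L(\mathbf 1/N)$.

Let $L\in\mathcal L(\omega)$ and $f_{ij}:=\omega_ia_{ij}$. Then $\sum_jf_{ij}=\sum_jf_{ji}$ for each $i$. Hence, for every set $S$ of agents and every $x\in\mathbb R^N$,
\begin{equation}\label{cut}
-\sum_{i\in S}\omega_i(Lx)_i=\sum_{i\in S,\,j\notin S}(f_{ij}x_j-f_{ji}x_i),\qquad
\sum_{i\in S,\,j\notin S}f_{ij}=\sum_{i\in S,\,j\notin S}f_{ji}.
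\end{equation}
The \emph{persistent graph} has the edges $(j,i)$ with $\int_0^\infty a_{ij}\,dt=\infty$.

\begin{lemma}[{\cite[Theorem 1, Proposition 1(d)]{HT}}]\label{lemHT}
Let $L(t)\in\mathcal L(\omega)$ for all $t$ and let $\rho>0$. All solutions of $\dot y=-\rho L(t)y$ satisfy $y(t)\to(\omega^Ty(0))\mathbf 1$ if and only if the persistent graph is connected.
\end{lemma}

\subsection{Nussbaum functions}

As in \cite{P} we use $\mathcal N(\zeta)=\zeta^2\cos\zeta$. This function takes every real value. We need the following form of the classical argument of \cite{Nussbaum}.

\begin{lemma}\label{lemN}
Let $b\ne0$ and let $\zeta$ be continuous on $[0,t_f)$ with $c+\int_{\zeta(0)}^{\zeta(t)}(1+b\mathcal N(s))\,ds\ge0$ for all $t$. Then $\zeta$ stays in a compact interval that depends only on $b$, $c$ and $\zeta(0)$.
\end{lemma}
\begin{proof}
As a function of the upper limit $\zeta$, the left side is $b\zeta^2\sin\zeta+O(1+|\zeta|)$. It is negative at some point on each side of $\zeta(0)$, and $\zeta(t)$ cannot reach these points.
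\end{proof}

\subsection{Problem formulation}

Fix $\rho>0$ and $\bar x\in\mathbb R^N$. With time-varying weights, the PI consensus errors of \cite{P} are
\begin{equation}\label{z}
z(t):=x(t)-\bar x+\rho\int_0^t\xi(s)\,ds,\qquad \xi(t):=L(t)x(t).
\end{equation}
In terms of $y:=x-z$ this reads
\begin{equation}\label{y}
\dot y=-\rho L(t)(y+z),\qquad y(0)=\bar x,\qquad x=y+z,
\end{equation}
so every continuous $z$ determines a unique continuous $x$. Differential equations are understood in the sense of Carath\'eodory. We write $Z(t):=\max_{s\le t}\|z(s)\|_\infty$.

\begin{definition}
The peak gain $\Gamma(\omega)$ is the supremum of $\|x(t)\|_\infty$ for $\bar x=0$, taken over all $t\geq0$, all topologies with values in $\mathcal L(\omega)$ and all continuous $z$ with $Z(t)\le1$.
\end{definition}

The first-order agents and the controller of \cite{P} are
\begin{gather}
\dot x_i=b_iu_i+\theta_i^T\phi_i(x_i),\label{plant}\\
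u_i=\mathcal N(\zeta_i)r_i,\quad r_i:=\hat\theta_i^T\phi_i(x_i)+\rho\xi_i+\nu z_i,\quad
\dot\zeta_i=z_ir_i,\quad \dot{\hat\theta}_i=\gamma_i\phi_i(x_i)z_i.\label{ctrl}
\end{gather}
Here $b_i\ne0$ and $\theta_i$ are unknown constants, $\phi_i$ is known and smooth, and $\nu,\gamma_i>0$. In place of a fixed strongly connected graph we consider the following conditions.

\begin{assumption}\label{A1}
There is a positive $\omega$ with $L(t)\in\mathcal L(\omega)$ for all $t$.
\end{assumption}
\begin{assumption}\label{A2}
The persistent graph is connected.
\end{assumption}

By Lemma \ref{lemHT}, under Assumption \ref{A1} consensus for all $\bar x$ requires Assumption \ref{A2} even if $z\equiv0$. Our objectives are to compute $\Gamma(\omega)$ and to decide whether Assumption \ref{A1} is needed.

\section{Peak Gain of the Transformation}\label{s3}

Define $W_0:=0$, $\Pi_0:=1$ and
\[
W_k:=\omega_1+\dots+\omega_k,\qquad q_k:=\frac{\omega_k}{W_k},\qquad \Pi_k:=\prod_{l=1}^k(1+q_l).
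\]

\begin{theorem}\label{main}
Label the agents so that $\omega_1\le\dots\le\omega_N$. Then
\[
\Gamma(\omega)=\Pi_N-1 .
\]
In particular $N\le\Gamma(\omega)\le1/\omega_1$, $\Gamma(\mathbf 1/N)=N$ and $\sup_\omega\Gamma(\omega)=2^N-1$.
\end{theorem}

The proof occupies the next two subsections.

\subsection{Upper Bound}

Let $\omega$ be ordered as in the theorem and put $\beta_k:=\Pi_{k-1}/W_k$. Then
\begin{equation}\label{beta}
\omega_k\beta_k=\Pi_k-\Pi_{k-1},\qquad
\frac{\beta_{k+1}}{\beta_k}=\frac{W_k+\omega_k}{W_k+\omega_{k+1}}\in\Big[\frac{\omega_k}{\omega_{k+1}},1\Big].
\end{equation}
Thus $\beta_k$ is nonincreasing and $\omega_k\beta_k\ge\omega_1\beta_1=1$. It follows that $\Pi_N-1=\sum_k\omega_k\beta_k$ lies in $[N,1/\omega_1]$. For $S\subseteq\{1,\dots,N\}$ define
\begin{equation}\label{F}
h(S):=\sum_{i\in S,\,k\notin S}\omega_i\omega_k\beta_{\max(i,k)},\qquad
F_S(y):=\sum_{i\in S}\omega_iy_i-h(S).
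\end{equation}
We will show that $y$ never leaves the polytope on which all $F_S\le0$. The weights in $h$ are chosen to give the following separation property.

\begin{lemma}\label{gap}
If $S$ maximizes $F_S(y)$, then $y_i-y_j\ge2$ for all $i\in S$ and $j\notin S$.
\end{lemma}
\begin{proof}
Put $\sigma_k=-1$ for $k\in S$ and $\sigma_k=1$ otherwise, and let
\[
g_i:=\sum_{k\ne i}\sigma_k\omega_k\beta_{\max(i,k)},\qquad i=1,\dots,N.
\]
For $i\in S$ and $j\notin S$ we have $h(S)-h(S\setminus\{i\})=\omega_ig_i$ and $h(S\cup\{j\})-h(S)=\omega_jg_j$. Maximality of $S$ gives $y_i\ge g_i$ and $y_j\le g_j$. With $l=\min(i,j)$ and $n=\max(i,j)$, the monotonicity of $\beta$ and \eqref{beta} yield
\begin{align*}
g_i-g_j&=(\omega_l+\omega_n)\beta_n+\sum_{k\ne i,j}\sigma_k\omega_k\big(\beta_{\max(i,k)}-\beta_{\max(j,k)}\big)\\
&\ge(\omega_l+\omega_n)\beta_n-W_{l-1}(\beta_l-\beta_n)-\sum_{l<k<n}\omega_k(\beta_k-\beta_n)\\
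&=W_n\beta_n-W_{l-1}\beta_l-(\Pi_{n-1}-\Pi_l).
\end{align*}
Since $W_n\beta_n=\Pi_{n-1}$ and $\Pi_l=(W_l+\omega_l)\beta_l$, the last line equals $2\omega_l\beta_l\ge2$.
\end{proof}

Now let $\bar x=0$ and $|z_i|\le1$ for all $i$, and consider the absolutely continuous function $V(t):=\max_SF_S(y(t))$. Take a time $t>0$ at which $V$ is differentiable and \eqref{y} holds, and let $S$ be a maximizer at that time. The function $V-F_S(y)$ has a minimum at $t$, so
\[
\dot V(t)=-\rho\sum_{i\in S}\omega_i(Lx)_i .
\]
This vanishes if $S$ is empty or contains all agents. Otherwise Lemma \ref{gap} and $|z_i-z_j|\le2$ give $\min_{i\in S}x_i\ge\max_{j\notin S}x_j$, and the two identities in \eqref{cut} give $\dot V(t)\le0$.

Since $h\ge0$ and $h(\emptyset)=0$, we have $V(0)=0$. Hence $F_S(y(t))\le0$ for all $S$ and $t$. For $S=\{i\}$ we obtain
\[
y_i\le\sum_{k\ne i}\omega_k\beta_{\max(i,k)}\le\sum_{k\ne i}\omega_k\beta_k\le\Pi_N-2 .
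\]
Therefore $x_i\le\Pi_N-1$. Replacing $z$ by $-z$ proves $\Gamma(\omega)\le\Pi_N-1$.

\subsection{Lower Bound}

The construction works on any tree and does not use the ordering of $\omega$. Give each agent $n\ge2$ a parent $\pi(n)<n$. \emph{Link $n$} joins $n$ and $j=\pi(n)$ in both directions, with fixed positive weights satisfying $\omega_ja_{jn}=\omega_na_{nj}$. A link may be on or off, and every resulting Laplacian lies in $\mathcal L(\omega)$. Choose $\chi\in\{-1,1\}^N$ with $\chi_n=-\chi_{\pi(n)}$ for all $n\geq2$. Define recursively $J_1:=0$ and
\begin{equation}\label{RJ}
R_{i,n}:=(1-q_i)J_i+\sum_{i<k\le n}q_kJ_k\quad(i\le n),\qquad J_n:=2+R_{\pi(n),n-1}\quad(n\geq2).
\end{equation}

\begin{lemma}\label{pump}
Let $\bar x=0$ and $z(t)=\chi\sin t$. For every $i$ and $\epsilon>0$ there are a time $T$ and a schedule with finitely many switchings, and at most one link on at a time, such that $x_i(T)>1+R_{i,N}-\epsilon$.
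\end{lemma}
\begin{proof}
For $j=\pi(n)$, let the \emph{move} $M_n^\pm$ be the affine map that changes only $y_j$ and $y_n$, preserves $\omega_jy_j+\omega_ny_n$, and makes $y_n-y_j=\pm2$. Put $c_n:=W_n^{-1}\sum_{k\le n}\omega_ky_k$. We claim that, from any $y$ and for any $i\le n$ and $\epsilon>0$, finitely many moves on links $2,\dots,n$ achieve
\begin{equation}\label{claim}
y_i-c_n\ge R_{i,n}-\epsilon .
\end{equation}
By symmetry they can then also achieve $y_i-c_n\le-R_{i,n}+\epsilon$.

The claim is trivial for $n=1$. Assume it for $n-1$, and let $j=\pi(n)$ and $D:=y_n-c_{n-1}$. Moves on links $2,\dots,n-1$ leave $D$ unchanged. Use them to obtain $y_j-c_{n-1}\ge R_{j,n-1}-\epsilon$, and then apply $M_n^+$. This adds
\[
\frac{\omega_j}{\omega_j+\omega_n}(y_j+2-y_n)\ \ge\ \frac{\omega_j}{\omega_j+\omega_n}(J_n-\epsilon-D)
\]
to $y_n$, and adds $W_n/W_{n-1}$ times as much to $D$. The new value $D^+$ satisfies
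\[
J_n-\epsilon-D^+\le(1-\vartheta)(J_n-\epsilon-D),\qquad
\vartheta:=\frac{1+\omega_n/W_{n-1}}{1+\omega_n/\omega_j}\in(0,1].
\]
Finitely many repetitions give $D\ge J_n-2\epsilon$. Symmetrically, we can reach $D\le-J_n+2\epsilon$. Now
\[
y_n-c_n=(1-q_n)D,\qquad y_i-c_n=(y_i-c_{n-1})-q_nD .
\]
For $i=n$ we make $D\ge J_n-2\epsilon$. For $i<n$ we first make $D\le-J_n+2\epsilon$ and then use the induction hypothesis to raise $y_i-c_{n-1}$. In both cases \eqref{claim} holds with $3\epsilon$ in place of $\epsilon$, which proves the claim.

It remains to realize the moves. While all links are off, $y$ is constant. While only link $n$ is on, only $y_j$ and $y_n$ change, $\omega_jy_j+\omega_ny_n$ is constant, and
\[
\frac{d}{dt}(y_n-y_j)=-\rho(a_{jn}+a_{nj})\,(y_n-y_j+2\chi_n\sin t).
\]
Turn the link on only when $|\chi_n\sin t\pm1|\le\epsilon'$. After enough periods, $y_n-y_j$ is within $3\epsilon'$ of $\pm2$. Since the moves are continuous maps, any finite sequence of them can be approximated in this way as closely as desired. We have $c_N=0$ throughout, so we can reach $y_i>R_{i,N}-\epsilon$. Finally, we wait with all links off until $z_i=1$.
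\end{proof}

Take the star $\pi(n)=1$. Then \eqref{RJ} gives $R_{1,n}+2=(1+q_n)(R_{1,n-1}+2)$ and $R_{1,1}+2=\Pi_1$. Hence $1+R_{1,N}=\Pi_N-1$, and Lemma \ref{pump} gives $\Gamma(\omega)\ge\Pi_N-1$. Moreover $q_k\le1$ always, and $q_k\to1$ if $\omega_k\propto\alpha^k$ and $\alpha\to\infty$. The supremum over $\omega$ is therefore $2^N-1$. This completes the proof of Theorem \ref{main}. \qed

\begin{remark}
The gain is unchanged if the graph must be strongly connected at all times and a dwell time is imposed. Indeed, a slower sinusoid makes all on and off intervals as long as desired. Adding a small multiple of the Laplacian of the whole tree then changes $x(T)$ arbitrarily little.
\end{remark}

\subsection{Chains and Trees}

Every bidirectional tree with fixed positive weights has an $\omega$ with $\omega_ia_{ij}=\omega_ja_{ji}$, so link outages on such a tree always satisfy Assumption \ref{A1}. The next result shows that exponential gain needs neither high degrees nor very unequal weights. A single branching node suffices.

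\begin{theorem}\label{trees}
\begin{description}
\item[i)] If interactions are confined to neighbors in a chain, the supremum of the peak gain over all $\omega$ is $N^2-N+1$.
\item[ii)] For every $\varepsilon>0$ there are $c>0$ and $\Lambda>1$ with the following property. For each $N\ge4$ there is a bidirectional tree, made of three paths with a common endpoint and with all weights in $[1,1+\varepsilon]$, whose peak gain under link outages is at least $c\Lambda^N$.
\end{description}
\end{theorem}
\begin{proof}
i) Number the agents along the chain. Let $\mathcal I$ be the set of nonempty intervals of $\{1,\dots,N\}$, write $\omega(I)=\sum_{k\in I}\omega_k$, and set
\[
\psi(s):=2\sum_{I\in\mathcal I}\big(\min\{s,\omega(I)\}-s\,\omega(I)\big),\qquad 0\le s\le1 .
\]
This function is concave and vanishes at $0$ and $1$. Its slope drops by at least $2$ at each $\omega(I)<1$. Use $h(S):=\psi(\omega(S))$ in \eqref{F}, and let $V$ be the maximum of $F_S$ over $S\in\mathcal I\cup\{\emptyset\}$.

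Let $S$ be a maximizer and let $i\in S$, $j\notin S$ be neighbors. Both $S\setminus\{i\}$ and $S\cup\{j\}$ take part in the maximum. By concavity, $y_i\ge\psi'(\omega(S)-)$ and $y_j\le\psi'(\omega(S)+)$. Thus $y_i-y_j\ge2$ and $x_i\ge x_j$. Each link of a chain is a cut, so \eqref{cut} gives $f_{ij}=f_{ji}$ and then $\dot V\le0$. As before $V\le0$, and therefore
\[
y_i\le\frac{\psi(\omega_i)}{\omega_i}\le\psi'(0+)=N(N+1)-2\sum_kk(N+1-k)\omega_k\le N^2-N .
\]
This proves the upper bound. Conversely, the tree $\pi(n)=\max(1,n-2)$ is a chain. Let $\omega_k\propto\alpha^k$ and $\alpha\to\infty$, so that all $q_k\to1$. Then \eqref{RJ} gives $J_n\to2(n-1)$ and $R_{1,N}\to N^2-N$, and Lemma \ref{pump} applies.

ii) Take $\pi(n)=\max(1,n-3)$ and $\omega_k\propto\alpha^k$ with $\alpha^3=1+\varepsilon$. The weights $a_{n,\pi(n)}=1$ and $a_{\pi(n),n}=\omega_n/\omega_{\pi(n)}$ lie in $[1,1+\varepsilon]$. The numbers $q_n$ and $J_n$ do not depend on $N$, and $q_n$ decreases to $q:=1-1/\alpha>0$. For $n\ge4$,
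\[
J_n=2+(1-q_{n-3})J_{n-3}+q_{n-2}J_{n-2}+q_{n-1}J_{n-1}.
\]
The three coefficients are nonnegative and their sum tends to $1+q$. Hence $J_n\ge(1+q/2)\min(J_{n-1},J_{n-2},J_{n-3})$ for large $n$. Since $J_n\geq2$ for $n\geq2$, it follows that $J_n\ge c'(1+q/2)^{n/3}$ for $n\geq2$ and some $c'>0$. The result follows from $R_{1,N}\ge qJ_N$ and Lemma \ref{pump}.
\end{proof}

\subsection{Convergence}

The key lemma of \cite{P} now extends to switching topologies.

\begin{corollary}\label{key}
Under Assumption \ref{A1}, for all $i$ and $t$,
\begin{equation}\label{bound}
\min_j\bar x_j-\Gamma(\omega)Z(t)\le x_i(t)\le\max_j\bar x_j+\Gamma(\omega)Z(t).
\end{equation}
If Assumption \ref{A2} also holds and $z(t)\to0$, then $x_i(t)\to\omega^T\bar x$ for all $i$.
\end{corollary}
\begin{proof}
For $T\ge0$ let $y^0$ solve $\dot y^0=-\rho L(t)y^0$ with $y^0(T)=y(T)$. By linearity and Theorem \ref{main},
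\[
\|x(t)-y^0(t)\|_\infty\le\Gamma(\omega)\max_{T\le s\le t}\|z(s)\|_\infty,\qquad t\geq T .
\]
The entries of $y^0$ stay between the smallest and the largest entry of $y(T)$, so $T=0$ gives \eqref{bound}. Under Assumption \ref{A2}, Lemma \ref{lemHT} and $\omega^Ty(T)=\omega^T\bar x$ give $y^0\to(\omega^T\bar x)\mathbf 1$. Now let $t\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Distributed Control under Switching}\label{s4}

In Section \ref{s3} the signal $z$ was arbitrary. Here it is generated by the closed loop \eqref{plant}, \eqref{ctrl}. For any topology, the function $E_i:=z_i^2/2+\|\hat\theta_i-\theta_i\|^2/(2\gamma_i)$ satisfies the identity $\dot E_i=-\nu z_i^2+(1+b_i\mathcal N(\zeta_i))\dot\zeta_i$ of \cite{P}. Thus
\begin{equation}\label{energy}
E_i(t)+\nu\int_0^tz_i^2\,ds=E_i(0)+\int_{\zeta_i(0)}^{\zeta_i(t)}(1+b_i\mathcal N(s))\,ds .
\end{equation}
By Lemma \ref{lemN}, $\zeta_i$, $z_i$, $\hat\theta_i$ and $\int z_i^2$ are bounded by constants that do not depend on the topology or on the other agents. Since \eqref{y} is linear with a bounded input, solutions exist for all $t\ge0$.

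\subsection{Graphs with a Common Left Eigenvector}

Let Assumptions \ref{A1} and \ref{A2} hold with bounded weights. By \eqref{bound} $x$ is bounded, and hence so are $u$ and $\dot z$. Barbalat's lemma gives $z\to0$, and Corollary \ref{key} gives consensus.

To see that \eqref{bound} remains sharp in closed loop, take the star, the vector $\chi$ and the schedule on $[0,T]$ for which Lemma \ref{pump} gives $x_1(T)>\Gamma(\omega)-\epsilon$. After time $T$ keep all links on. Let $\phi_i\equiv1$, $\gamma_i=1$, $\theta_i=\delta\chi_i$ and $x(0)=\bar x=\hat\theta(0)=0$. Choose $\zeta_i(0)$ with $b_i\mathcal N(\zeta_i(0))=-1$. After dividing $x$, $z$ and $\hat\theta$ by $\delta$, the closed loop is
\[
\dot x_i=b_i\mathcal N(\zeta_i)r_i+\chi_i,\qquad \dot z_i=\dot x_i+\rho\xi_i,\qquad
\dot{\hat\theta}_i=z_i,\qquad \dot\zeta_i=\delta^2z_ir_i,
\]
where $r_i=\hat\theta_i+\rho\xi_i+\nu z_i$. For $\delta=\nu=0$ this gives $\dot z_i=\chi_i-\hat\theta_i$, so $z=\chi\sin t$. By continuous dependence on parameters, $x_1(T)>(\Gamma(\omega)-\epsilon)Z(T)$ for all small $\delta,\nu>0$. We have established the following.

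\begin{theorem}\label{suff}
Under Assumptions \ref{A1} and \ref{A2} with bounded weights, all signals of \eqref{plant}, \eqref{ctrl} are bounded, \eqref{bound} holds and $x_i(t)\to\omega^T\bar x$. For every $\omega$, no constant smaller than $\Gamma(\omega)$ makes \eqref{bound} valid for all such closed loops, even when $\phi_i\equiv1$.
\end{theorem}

\begin{remark}
For second-order agents $\dot x_i=v_i$, $\dot v_i=b_iu_i+\theta_i^T\phi_i(x_i,v_i)$, apply \eqref{z} to $p_i:=x_i+v_i$, use $\phi_i(x_i,v_i)$ in \eqref{ctrl} and add $v_i$ to $r_i$. Then \eqref{energy} is unchanged. Since $\dot x=p-x$, boundedness of $p$ implies that of $x$ and $v$. Under the assumptions of Theorem \ref{suff}, the same argument gives $x_i\to\omega^T\bar x$ and $v_i\to0$.
\end{remark}

\subsection{Graphs with Different Left Eigenvectors}

Let $L^1$ and $L^2$ be Laplacians of strongly connected graphs with left eigenvectors $\omega^1\ne\omega^2$. Pick an agent $m$ with $w_1:=\omega^1_m>w_2:=\omega^2_m$. Take $\phi_i\equiv1$ and $\theta_i=0$, and fix any $b_i\ne0$, $\rho,\nu,\gamma_i>0$ and dwell time $\tau_D>0$. We construct a solution in which $z_m$ oscillates with a slowly decaying amplitude and the switching turns this oscillation into a drift.

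\emph{Step 1: one active agent.} Let $x(0)=\hat\theta(0)=0$. For $i\ne m$ choose $\bar x_i=0$ and $b_i\mathcal N(\zeta_i(0))=-1$. By uniqueness of solutions, $z_i\equiv0$, $\hat\theta_i\equiv0$ and $\dot x_i=-\rho\xi_i$ for these agents under any switching. Choose $\zeta_m(0)$ with $b_m\mathcal N(\zeta_m(0))=-\mu^2$, where $\mu>0$ will be small, and define
\[
\kappa:=-\frac{b_m\mathcal N(\zeta_m)}{\mu^2},\qquad \eta:=-\mu\hat\theta_m,\qquad d:=\frac1\mu(x_i-x_m)_{i\ne m}.
\]
For the active graph, let $G$ be its Laplacian without row and column $m$, and let $a:=(a_{mi})_{i\ne m}$. Then $\xi_m=-\mu a^Td$ and $(\xi_i)_{i\ne m}=\mu Gd$. With primes denoting derivatives in the slow time $\tau=\mu t$,
\begin{equation}\label{full}
\begin{aligned}
x_m'&=\kappa\,(\eta+\mu^2\rho a^Td-\mu\nu z_m),&\qquad \eta'&=-\gamma_mz_m,\\
z_m'&=x_m'-\rho a^Td,& \mu d'&=-\rho Gd-x_m'\mathbf 1 .
\end{aligned}
\end{equation}

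\emph{Step 2: the reduced system.} Strong connectivity makes $-G$ Hurwitz. The equation $\omega^TL=0$ gives $(\omega_i)_{i\ne m}^TG=\omega_ma^T$, and hence $1+a^TG^{-1}\mathbf 1=1/\omega_m$. Setting $\kappa=1$ and $\mu=0$ in \eqref{full} yields
\begin{equation}\label{red}
d=-\frac\eta\rho G^{-1}\mathbf 1,\qquad z_m'=\frac\eta w,\qquad \eta'=-\gamma_mz_m,\qquad x_m'=w\,z_m',
\end{equation}
where $w=w_1$ or $w_2$ according to the active graph. The pair $(z_m,\eta)$ travels along the ellipses $z_m^2+\eta^2/(\gamma_mw)=\text{const}$.

Start at $(-1,0)$. If $L^1$ is used until $(1,0)$ and $L^2$ on the way back, the orbit closes and $x_m$ gains $2(w_1-w_2)$. We modify this schedule in two ways.
\begin{itemize}
\item In the \emph{expanding} schedule, the switch to $L^2$ occurs slightly before $(1,0)$. Since $w_2<w_1$, the orbit ends at $(-A,0)$ with $1<A<2$.
\item In the \emph{contracting} schedule, we switch back to $L^1$ slightly before the return to $(-1,0)$. The orbit ends at $(-A,0)$ with $1/2<A<1$.
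\end{itemize}
If the modifications are small, $x_m$ gains more than $w_1-w_2$ in both cases.

At the final time $\tau_*$ of either schedule, $\eta$ has a simple zero. Prolong the last phase beyond $\tau_*$. There is an $\epsilon\in(0,1/2)$ such that, for both schedules, $I:=[\tau_*-\epsilon,\tau_*+\epsilon]$ lies strictly after the last switch, $\eta(\tau_*-\epsilon)<0<\eta(\tau_*+\epsilon)$, and throughout $I$
\begin{equation}\label{ineq}
\begin{gathered}
x_m-x_m(0)>w_1-w_2,\qquad \|d\|<\tfrac12,\\
-z_m\in(1+\epsilon,2)\ \text{ (expanding)},\qquad -z_m\in(\tfrac12,1-\epsilon)\ \text{ (contracting)}.
\end{gathered}
\end{equation}

\emph{Step 3: one cycle of the full system.} For $\kappa\equiv1$, \eqref{full} is a linear singularly perturbed system with a Hurwitz fast part. Apply Tikhonov's theorem \cite[Theorem 11.1]{Khalil} on each of the at most three phases. As $\mu\to0$, the variables $x_m,z_m,\eta$ converge uniformly to the solution of \eqref{red}. The variable $d$ stays bounded and converges to its value in \eqref{red} uniformly away from the start of each phase. By linearity, the convergence is uniform over $\|d(0)\|\le1$.

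Fix $\mu$ so small that \eqref{ineq} and the sign change of $\eta$ hold for \eqref{full}, and that each phase lasts at least $\tau_D$ in the original time. These inequalities are strict. By Gronwall's inequality there is a $\kappa_0>0$ such that they persist for every continuous $\kappa(\tau)$ with $|\kappa-1|\le\kappa_0$.

For the moment, modify the closed loop by clipping $\kappa$ to $[1-\kappa_0,1+\kappa_0]$ in \eqref{full}. A \emph{cycle} runs one of the two schedules until the first zero of $\eta$ in $I$. Say that a state has \emph{amplitude} $A>0$ if $z_m=-A$, $\eta=0$ and $\|d\|\le A$. For a given function $\kappa(\tau)$, system \eqref{full} is linear. Hence a cycle that starts with amplitude $A$ increases $x_m$ by at least $(w_1-w_2)A$ and ends with an amplitude $A^+$, where
\[
A^+/A\in(1+\epsilon,2)\quad\text{or}\quad A^+/A\in(\tfrac12,1-\epsilon),
\]
according to the schedule chosen. The cycle lengths lie between two positive constants. During the cycle, $|z_m|$, $|\eta|$, $\|d\|$ and $|x_m'|$ are at most $CA$ for a constant $C$.

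\emph{Step 4: slow decay.} Let $e_n:=1/(\sqrt n\ln n)$, and choose $n_0\ge2$ with $1-\epsilon<e_{n+1}/e_n<1$ for all $n\ge n_0$. Number the cycles from $n_0$. Set $\bar x_m=\delta e_{n_0}$ with $\delta>0$, so that the initial amplitude is $A_{n_0}=\delta e_{n_0}$. In cycle $n$, expand if $A_n\le\delta e_n$ and contract otherwise. The ratio $A_n/(\delta e_n)$ is multiplied by a factor in $(1,4)$ in the first case and in $(1/2,1)$ in the second. By induction,
\[
\tfrac12\delta e_n\le A_n\le4\delta e_n\qquad(n\ge n_0).
\]
The derivative $\dot\zeta_m=z_mr_m$ is a quadratic form in $(z_m,\eta,d)$. So the total variation of $\zeta_m$ is at most $C'\delta^2\sum_ne_n^2$, where the series converges and $C'$ does not depend on $\delta$. Since $\kappa(0)=1$, the clipping is never active if $\delta$ is small. The trajectory then solves the true closed loop.

Finally, $A_n\to0$ gives $z\to0$ and $x_i-x_m\to0$. After cycle $n$ we have $x_m\ge\frac12(w_1-w_2)\delta\,(n-n_0+1)e_n$, and $x_m$ varies by $O(A_n)$ within that cycle. This proves the next result.

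\begin{theorem}\label{nec}
Consider any two strongly connected graphs with different left eigenvectors, any $b_i\ne0$, any $\rho,\nu,\gamma_i>0$ and any dwell time. Let $\phi_i\equiv1$ and $\theta_i=0$. There are a vector $\bar x$, an initial condition and a switching signal between the two graphs with that dwell time, such that the solution of \eqref{plant}, \eqref{ctrl} satisfies $z(t)\to0$ and $x_i(t)-x_j(t)\to0$, while
\[
x_i(t)\ge c\,\frac{\sqrt t}{\ln t}
\]
for some $c>0$, all $i$ and all large $t$.
\end{theorem}

Theorems \ref{main}, \ref{suff} and \ref{nec} combine to a dichotomy.

\begin{corollary}
Consider a finite set of strongly connected graphs. Controller \eqref{ctrl} keeps the positions bounded for all agents \eqref{plant}, all $\bar x$, all initial conditions and all switching signals within the set if and only if the graphs have the same left eigenvector. The peak gain over these switching signals is then less than $2^N-1$. Otherwise it is infinite.
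\end{corollary}

\begin{remark}
The escape rate is optimal up to the logarithm. Under switching among finitely many strongly connected graphs, the disagreement in $\dot y=-\rho L(t)y$ decays at a uniform exponential rate \cite{Moreau}. By \eqref{energy}, $z$ is square integrable, so the same holds for $Ly$ and $\dot y$ in \eqref{y}. Hence every closed-loop solution satisfies $x(t)=o(\sqrt t)$.
\end{remark}

\section{Numerical Examples}\label{s5}

The four-agent graph simulated in \cite{P} has $\omega=(2,2,2,3)^T/9$. For switching within $\mathcal L(\omega)$ the gain is $2\cdot\frac32\cdot\frac43\cdot\frac43-1=\frac{13}3$. Multiplying one row of the Laplacian by any positive factor other than one changes $\omega$. By Theorem \ref{nec}, switching between the original and the modified graph can make the closed loop unbounded, although the two graphs have the same edges.

For $\omega=(1,1,2)^T/4$, Theorem \ref{main} gives $\Gamma=7/2$, and the extremal schedule can be followed by hand. On the star, after the move $M_2^+$ we have $y=(c-1,c+1,-c)^T$ for some $c$. Applying $M_3^-$ and then $M_2^+$ replaces $c$ by $1+c/3$. From $y=0$ this gives $c=0,1,4/3,13/9,\dots$, with limit $3/2$. A last move $M_2^-$ brings $y$ close to $(5/2,1/2,-3/2)^T$, and $z_1=1$ brings $x_1$ close to $7/2$.

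More generally, $\omega\propto(1,1,2,4,\dots,2^{N-2})^T$ gives $\Gamma=2(3/2)^{N-1}-1$. For $N=20$ this exceeds $4400$, compared with $20$ for balanced graphs.

\section{Conclusion}\label{s6}

For a finite set of strongly connected graphs, the PI consensus error transformation keeps its boundedness and convergence guarantee under arbitrary switching exactly when the graphs share their left eigenvector. The worst-case amplification over all graphs with a given eigenvector is an explicit product between $N$ and $2^N-1$. Both limits occur in the first-order adaptive closed loop. The exact gain for a prescribed eigenvector on a general prescribed set of links is not determined here.

\begin{thebibliography}{99}

\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Automat. Control} 49 (2004).

\bibitem{Moreau} L. Moreau, Stability of continuous-time distributed consensus algorithms, \emph{Proc. 43rd IEEE Conf. Decision and Control}, 2004.

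\bibitem{HT} J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, \emph{IEEE Trans. Automat. Control} 58 (2013). Numbering follows the extended version, arXiv:1102.2361.

\bibitem{Nussbaum} R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, \emph{Systems Control Lett.} 3 (1983).

\bibitem{Chen} W. Chen, X. Li, W. Ren and C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, \emph{IEEE Trans. Automat. Control} 59 (2014).

\bibitem{PengYe} J. Peng and X. Ye, Cooperative control of multiple heterogeneous agents with unknown high-frequency-gain signs, \emph{Systems Control Lett.} (2014).

\bibitem{P} H. E. Psillakis, PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems, arXiv:1803.09362.

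\bibitem{WPS1} Q. Wang, H. E. Psillakis and C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932.

\bibitem{WPS2} Q. Wang, H. E. Psillakis and C. Sun, Adaptive cooperative control with guaranteed convergence in time-varying networks of nonlinear dynamical systems, \emph{IEEE Trans. Cybern.} 50 (2020).

\bibitem{Wang} Q. Wang, Convergence of time-varying networks and its applications, \emph{Front. Inform. Technol. Electron. Eng.}, doi:10.1631/FITEE.2000160.

\bibitem{Kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch and S. Mart\'inez, Tutorial on dynamic average consensus, \emph{IEEE Control Syst. Mag.} 39 (2019).

\bibitem{Bauso} D. Bauso, L. Giarr\'e and R. Pesenti, Consensus for switched networks with unknown but bounded disturbances, arXiv:math/0612834.

\bibitem{SJ} G. Shi and K. H. Johansson, Multi-agent robust consensus: convergence analysis and application, arXiv:1108.3226.

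\bibitem{VEB} A. Vladimirov, L. Elsner and W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, \emph{Linear Algebra Appl.} 312 (2000).

\bibitem{Vlad} A. Vladimirov, Continuous products of matrices, arXiv:1603.00854.

\bibitem{Ajtai} M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts, Fairness in scheduling, \emph{J. Algorithms} 29 (1998).

\bibitem{Copper} D. Coppersmith, T. Nowicki, G. Paleologo, C. Tresser and C. W. Wu, The optimality of the online greedy algorithm in carpool and chairman assignment problems, \emph{ACM Trans. Algorithms} 7 (2011).

\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.

\end{thebibliography}

\end{document}
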